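# Barriers and Asynchronous Relaxation for Strictly Convex Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bertsekas and El Baz on asynchronous relaxation for the dual of a strictly convex network flow problem. Fix one price at zero, and suppose that the dual optimal set is then nonempty and compact. The theorem says that, if the processors keep computing and communicating, the prices accumulate only between the least and the greatest dual optimal solution, whatever the starting point and the delays. Our proof perturbs the dual cost to obtain a nearly optimal price vector with positive net outflow at every free node. A translate of this vector bounds the iterates, and can be lowered by a fixed amount in each round of updates until it reaches the vector itself. The existence of the two extreme solutions follows from the same argument.

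## 1. Introduction

Let a directed graph have nodes $1,\dots,N$ and arc set $A$, and let $g_{ij}:\mathbb R\to(-\infty,+\infty]$ be the cost of the flow $f_{ij}$ on arc $(i,j)$. We are concerned with the problem

$$
\text{minimize}\ \sum_{(i,j)\in A} g_{ij}(f_{ij})\qquad\text{subject to}\ \sum_{(m,i)\in A}f_{mi}=\sum_{(i,j)\in A}f_{ij},\quad i=1,\dots,N. \tag{1}
$$

The standing assumptions are those of Bertsekas and El Baz [1]. The problem is feasible, and for every arc:

a) $g_{ij}$ is strictly convex and lower semicontinuous.

b) The conjugate $g^*_{ij}(t)=\sup_f\{tf-g_{ij}(f)\}$ is finite for every real $t$.

Each $g^*_{ij}$ then has a continuous nondecreasing derivative $\nabla g^*_{ij}$ ([2], Theorem 26.3 and Corollary 25.5.1). The dual problem is to minimize

$$
q(p)=\sum_{(i,j)\in A}g^*_{ij}(p_i-p_j) \tag{2}
$$

over all *price vectors* $p\in\mathbb R^N$. Since only price differences matter, we may set $p_N=0$.

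In asynchronous relaxation each of the other nodes repeatedly minimizes $q$ over its own price, using whatever prices it last received from its neighbors. The main theorem of [1] (Proposition 3 there) assumes that the dual optimal set with $p_N=0$ is nonempty and compact, and that no node stops working. It asserts that all limit points lie between the least and the greatest element of that set.

The proof in [1] has four stages:

1. The largest and the smallest minimizer along a coordinate are shown to depend continuously on the other prices.
2. They are shown to depend monotonically on those prices.
3. The two resulting mappings are iterated synchronously, which yields the extreme optimal solutions together with sequences converging to them.
4. The general asynchronous convergence theorem of [3] is applied to the boxes bounded by these sequences.

The textbook treatment ([4], Chapter 6) also rests on monotone mappings and nested boxes. Later work has mainly changed the hypotheses or the algorithm. El Baz [5] treats systems that are strictly increasing in the diagonal variable, which $\nabla q$ need not be. Tseng, Bertsekas, and Tsitsiklis [6] study bounded delays, and [7], [8] allow partial updates to be communicated.

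Our purpose is to prove the theorem of [1] in full by a shorter route. Call a price vector a *barrier* if the partial derivatives of $q$ with respect to $p_1,\dots,p_{N-1}$ are all strictly positive there. Section 2 shows that some optimal solution is a limit of barriers. Section 3 shows that the prices eventually stay below any given barrier. The theorem follows from these two facts and symmetry. Stages 1–3 above disappear, and stage 4 becomes a finite induction that we carry out in full. We quote only two results, the differentiability stated above and a standard property of level sets. Both are already needed to define the algorithm.

The ingredients have precedents. Perturbing by a small exponential to make an inequality strict is the classical device in the proof of the weak maximum principle ([9], Theorem 3.1), and our barriers are discrete strict supersolutions. Solutions of perturbed problems are also used to bound value iteration for stochastic shortest paths [10]. The pattern of the induction, in which one waits for computations and then for transmissions, comes from [3]. The existence of extreme solutions, proved in [1], also follows from Topkis's theory of submodular minimization [11]. We have not found the present combination of these ideas used to prove the theorem.

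Vector inequalities are coordinatewise. Distinct nodes are *neighbors* if an arc joins them in either direction. Loops add only a constant to $q$ and are discarded. Parallel arcs, and node supplies that sum to zero, require no change in the proofs.

## 2. Barriers and the Optimal Dual Solution Set

Write

$$
P=\{p\in\mathbb R^N\mid p_N=0\},\qquad P^*=\{p\in P\mid p\text{ minimizes }q\}.
$$

**Assumption 1:** $P^*$ is nonempty and compact.

If a real valued convex function on a Euclidean space has a nonempty bounded level set, then all its level sets are compact ([2], Corollary 8.7.1). Under Assumption 1 this applies to $q$ on $P$.

For $i<N$, the $i$th partial derivative of $q$ at the vector obtained from $p$ by replacing $p_i$ with $r$ is

$$
d_i(r,p)=\sum_{(i,j)\in A}\nabla g^*_{ij}(r-p_j)-\sum_{(m,i)\in A}\nabla g^*_{mi}(p_m-r). \tag{3}
$$

This is the net outflow from node $i$ induced by these prices. Because the derivatives in (3) are nondecreasing,

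$$
d_i(r,p)\ge d_i(s,v)\qquad\text{if}\quad r-p_j\ge s-v_j\ \text{ for every neighbor } j\text{ of }i. \tag{4}
$$

The minimizers of $q$ along the $i$th coordinate through $p\in P$ form the set

$$
R_i(p)=\{r\mid d_i(r,p)=0\},
$$

which is nonempty and compact under Assumption 1. In this notation, a *barrier* is a vector $v\in P$ such that

$$
d_i(v_i,v)>0,\qquad i=1,\dots,N-1.
$$

**Proposition 1:** Under Assumption 1, some $\bar p\in P^*$ is a limit of barriers.

**Proof:** Let $h(p)=\sum_{i<N}e^{-p_i}$. Since $h\ge0$ and $q$ has compact level sets on $P$, the function $q+h/n$ has a minimizer $v^n$ on $P$ for each $n\ge1$. Setting its derivatives to zero gives

$$
d_i(v^n_i,v^n)=e^{-v^n_i}/n>0,\qquad i<N,
$$

so $v^n$ is a barrier. For a fixed $p^*\in P^*$,

$$
q(v^n)\le q(v^n)+h(v^n)/n\le q(p^*)+h(p^*)/n .
$$

Hence $\{v^n\}$ is bounded, and any limit point $\bar p$ belongs to $P^*$. Q.E.D.

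## 3. Convergence of the Asynchronous Method

We use the model of [1]. Each node $i<N$ keeps an estimate of each price $p_m$, $m<N$, in a buffer $B_{im}$. Its content at time $t\ge0$ is $p^t_m(i)$. With $p^t_N(i)=0$, these contents form a vector $p^t(i)\in P$. The initial vectors $p^0(i)\in P$ are arbitrary. A buffer changes only at the end of a time interval $[t_1,t_2]$, $t_1<t_2$, of one of two kinds:

(i) A *computation* at node $i$ sets $p_i^{t_2}(i)$ to any element of $R_i(p^{t_1}(i))$.

(ii) A *transmission* from $m$ to $i\neq m$ sets $p_m^{t_2}(i)=p_m^{t_1}(m)$.

This is the *asynchronous relaxation method* (ARM). As is tacit in [1], only finitely many intervals begin in any bounded period, so one can argue by induction on the successive writes. No bound is placed on the lengths of the intervals or on the gaps between them.

**Assumption 2:** After any given time, each node $i<N$ begins a computation, and also a transmission to each of its neighbors $m<N$.

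Call a buffer *active* if it is written infinitely often. By Assumption 2, $B_{im}$ is active when $m=i$ or $m$ is a neighbor of $i$. If prices are sent to all processors, as in the description of the method in [1], every buffer is active. An inactive buffer has no influence on any computation and may keep its arbitrary initial content forever. Convergence statements, in [1] as here, can therefore concern only active buffers.

We need one property of the timing:

(F) *For each $T$ there is a time after which every active buffer holds only values written by intervals that began after $T$.*

Indeed, the finitely many intervals begun by time $T$ all end, and each active buffer is written again afterwards.

**Proposition 2:** Under Assumptions 1 and 2, let $v$ be a barrier. In any run of the ARM, every active buffer satisfies $p^t_m(i)\le v_m$ for all sufficiently large $t$.

**Proof:** By continuity there is a $\delta>0$ with $d_i(v_i-\delta,v)>0$ for all $i<N$. For any $p\in P$, $r\in R_i(p)$, and integer $k$, we have

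$$
p_j\le v_j+k\delta\ \text{ for every neighbor }j\text{ of }i\quad\Longrightarrow\quad r<v_i+(k-1)\delta. \tag{5}
$$

For otherwise $r-p_j\ge(v_i-\delta)-v_j$ for every neighbor $j$, and (4) gives $0=d_i(r,p)\ge d_i(v_i-\delta,v)>0$. When $k\ge0$, the condition in (5) is automatic for $j=N$, because $p_N=v_N=0$.

Consider the assertion

$$
S_k:\qquad p^t_m(i)\le v_m+k\delta\quad\text{for all active }B_{im}\text{ and all sufficiently large }t .
$$

Choose an integer $K\ge0$ with $p^0_m(i)\le v_m+K\delta$ for all $i$ and $m$. Transmissions preserve these bounds, and by (5) so do computations. Thus $S_K$ holds.

Suppose $S_k$ holds with $k\ge1$. By (5), every computation at a node $m$ that begins late enough returns a value below $v_m+(k-1)\delta$. By (F), the buffer $B_{mm}$ eventually stays below this bound. By (F) again, so does every active $B_{im}$, since it is copied from $B_{mm}$. This proves $S_{k-1}$, and after $K$ steps we obtain $S_0$. Q.E.D.

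We can now prove the main theorem. Parts a) and b) are Propositions 2 and 3 of [1], respectively.

**Proposition 3:** Suppose that Assumption 1 holds.

a) $P^*$ has a least element $\underline p$ and a greatest element $\bar p$.

b) In any run of the ARM satisfying Assumption 2, from any initial contents, every active buffer satisfies

$$
\underline p_m\le\liminf_{t\to\infty}p^t_m(i)\le\limsup_{t\to\infty}p^t_m(i)\le\bar p_m. \tag{6}
$$

Thus, inactive buffers aside, all limit points of $p^t(i)$ lie in $\{p\mid\underline p\le p\le\bar p\}$, and $p^t(i)\to p^*$ if $P^*=\{p^*\}$.

**Proof:** Take $\bar p\in P^*$ from Proposition 1. It does not depend on the run. Proposition 2 gives $\limsup_t p^t_m(i)\le v_m$ for every barrier $v$. Letting $v\to\bar p$ gives the upper bound in (6).

Now reverse every arc, keeping its cost function. This replaces $q(p)$ by $q(-p)$ and $P^*$ by $-P^*$, and the negative of a run is a run for the reversed network. The upper bound for that network therefore gives a $\underline p\in P^*$ for which the lower bound in (6) holds in every run.

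Finally, let $p\in P^*$. Then $p_i\in R_i(p)$ for all $i<N$, so $p^t(i)\equiv p$ is a run under any schedule satisfying Assumption 2. For this run, (6) reads $\underline p\le p\le\bar p$. Hence $\underline p$ and $\bar p$ are the least and greatest elements of $P^*$. Q.E.D.

The remaining convergence result of [1] concerns the *maximal ARM*, in which a computation always returns $\max R_i(p)$, and the *minimal ARM*, in which it returns $\min R_i(p)$.

**Proposition 4:** Suppose that Assumptions 1 and 2 hold. If $p^0(i)\ge\bar p$ for all $i<N$, then under the maximal ARM $p^t_m(i)\to\bar p_m$ for every active buffer. If $p^0(i)\le\underline p$ for all $i<N$, then under the minimal ARM $p^t_m(i)\to\underline p_m$ for every active buffer.

**Proof:** If $p\in P$ and $p\ge\bar p$, then (4) gives $d_i(\bar p_i,p)\le d_i(\bar p_i,\bar p)=0$. The nondecreasing function $d_i(\cdot,p)$ is positive beyond its largest zero, so $\max R_i(p)\ge\bar p_i$. The maximal ARM therefore preserves the inequalities $p^t(i)\ge\bar p$, and (6) gives convergence. The second assertion follows by reversing the arcs. Q.E.D.

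**Example:** The following network is taken from [1]. It has three nodes and the costs

$$
g_{12}(f)=f^2,\qquad g_{23}(f)=g_{31}(f)=|f|+f^2 .
$$

Here $P^*=\{(s,s,0)\mid -1\le s\le1\}$. For $\varepsilon>0$ and $v=(1+\varepsilon,1+\varepsilon,0)$, one finds

$$
d_i(v_i-\delta,v)=\varepsilon/2-\delta,\qquad i=1,2,\quad 0\le\delta\le\varepsilon .
$$

So $v$ is a barrier, the step $\delta=\varepsilon/3$ serves in Proposition 2, and $v\to\bar p=(1,1,0)$ as $\varepsilon\to0$.

Inside the box $[\underline p,\bar p]$ we have $R_1(p)=\{p_2\}$ and $R_2(p)=\{p_1\}$. As observed in [1], simultaneous updates from $(-1,1,0)$ then exchange the two prices forever. The box in Proposition 3 therefore cannot in general be replaced by $P^*$.

## References

[1] Bertsekas, D. P., and El Baz, D., "Distributed Asynchronous Relaxation Methods for Convex Network Flow Problems", SIAM J. Control and Optimization, Vol. 25, 1987, pp. 74-85.

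[2] Rockafellar, R. T., Convex Analysis, Princeton Univ. Press, Princeton, N.J., 1970.

[3] Bertsekas, D. P., "Distributed Asynchronous Computation of Fixed Points", Mathematical Programming, Vol. 27, 1983, pp. 107-120.

[4] Bertsekas, D. P., and Tsitsiklis, J. N., Parallel and Distributed Computation: Numerical Methods, Prentice Hall, Englewood Cliffs, N.J., 1989.

[5] El Baz, D., "M-Functions and Parallel Asynchronous Algorithms", SIAM J. Numerical Analysis, Vol. 27, 1990, pp. 136-140.

[6] Tseng, P., Bertsekas, D. P., and Tsitsiklis, J. N., "Partially Asynchronous, Parallel Algorithms for Network Flow and Other Problems", SIAM J. Control and Optimization, Vol. 28, 1990, pp. 678-710.

[7] El Baz, D., Spiteri, P., Miellou, J. C., and Gazen, D., "Asynchronous Iterative Algorithms with Flexible Communication for Nonlinear Network Flow Problems", J. Parallel and Distributed Computing, Vol. 38, 1996, pp. 1-15.

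[8] Miellou, J. C., El Baz, D., and Spiteri, P., "A New Class of Asynchronous Iterative Algorithms with Order Intervals", Mathematics of Computation, Vol. 67, 1998, pp. 237-255.

[9] Gilbarg, D., and Trudinger, N. S., Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, Berlin, 1983.

[10] Bertsekas, D. P., and Tsitsiklis, J. N., "An Analysis of Stochastic Shortest Path Problems", Mathematics of Operations Research, Vol. 16, 1991, pp. 580-595.

[11] Topkis, D. M., "Minimizing a Submodular Function on a Lattice", Operations Research, Vol. 26, 1978, pp. 305-321.
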